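\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\m}{\mathfrak{m}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}

\begin{document}

\title{\bf The Second Erdmann Condition and\\
Time Scales with Two-Valued Graininess}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The second Erdmann condition says that energy is constant along the
extremals of an autonomous variational problem. On a time scale it fails
in general, and we ask when it is nevertheless exactly true. Among real
analytic Lagrangians with positive definite velocity Hessian and a
regressive equilibrium, we prove that one depending on the state can
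conserve energy if and only if the graininess takes at most two values.
On every compact time scale we find all the regressive mechanical
Lagrangians, and all the periodic superlinear ones, that conserve energy.
As an application, symmetric cones are characterized by the constant speed
of discrete geodesics.
\end{abstract}

\section{INTRODUCTION}

Hilger's calculus on time scales \cite{Hilger,BP} allows time to run
through any closed subset $\T$ of the real line. Its variational theory
\cite{Bohner} contains the classical calculus of variations, the discrete
and quantum ones, and problems in which continuous motion alternates with
jumps. This paper is about the autonomous problem
\begin{equation}\label{problem}
I[q]=\int_a^b L(q^\sigma(t),q^\Delta(t))\,\Delta t\longrightarrow\min,
\qquad q(a)=q_a,\quad q(b)=q_b,
\end{equation}
and its energy $E(u,v)=L_v(u,v)\cdot v-L(u,v)$. For $\T=\R$, every extremal
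satisfies the \emph{second Erdmann condition}
\begin{equation}\label{Erd}
E(q^\sigma(t),q^\Delta(t))=\text{const}.
\end{equation}

Bartosiewicz, Martins and Torres \cite{BMT} state \eqref{Erd} on an
arbitrary time scale. They obtain it for minimizers from a second
Euler--Lagrange equation, and for all extremals from the Noether theorem of
\cite{BT}. Anerot, Cresson and Pierret \cite{ACP} pointed out that this
Noether theorem needs an additional hypothesis, and they questioned the
second Euler--Lagrange equation; see also \cite{ACHP} and the comment
\cite{Torres}. In fact \eqref{Erd} can fail for a minimizer. Take
$\T=\{0,1,2\}$, $L=\frac12v^2+u$ and $q(0)=q(2)=0$. Then
$I[q]=q(1)^2+q(1)$ is least at $q(1)=-\frac12$, and the energy takes the
values $\frac58$ and $\frac18$.

For discrete time, energy conservation is restored if the time nodes are
varied together with the trajectory \cite{Lee,KMO}, but then each trajectory
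has its own time scale. For prescribed steps there are the obstructions of
Ge and Marsden \cite{GM} and Tupper \cite{Tupper}. These concern,
respectively, systems with no further first integrals and methods required
to work for all Hamiltonians. On the positive side, the Boris scheme
\cite{Boris} conserves the speed of a charge in a constant magnetic field.
These works leave open the following question, which we have not found in
the literature.
\begin{quote}
\emph{For which time scales, and which Lagrangians, is \eqref{Erd} true
along all extremals?}
\end{quote}

Assume that $L_{vv}$ is positive definite. If $L$ is independent of the
state $u$, the extremals are affine and \eqref{Erd} is trivial. Our main
result (Corollary~\ref{cor:main}) is that nontrivial real analytic examples
with a regressive equilibrium exist on a compact time scale \emph{if and
only if its graininess $\mu$ takes at most two values}. The size of the
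values and the order in which they occur play no role. Thus
$\{0,1,3,4,6\}$ and $[0,1]\cup[2,5]\cup[6,7]$ carry such Lagrangians, while
$\{1,2,4,8\}$ and $[0,1]\cup[2,3]\cup[5,6]$ carry none.

When $\T$ has infinitely many gaps, neither analyticity nor an equilibrium
is needed (Theorem~\ref{thm:inf}). When $\T$ is not an interval, a regressive
mechanical Lagrangian satisfies \eqref{Erd} exactly when it equals
$\frac12|v|^2+Bu\cdot v$ up to an affine function of $v$, where
\[
\begin{cases}
BB^T=B^TB & \text{if $\mu$ takes one value},\\
I+(h+k)B\ \text{is orthogonal} & \text{if $\mu$ takes two values $h,k$},\\
B=0 & \text{if $\mu$ takes more than two values}
\end{cases}
\]
(Theorem~\ref{thm:mech}). For superlinear Lagrangians periodic in $u$, a
single gap rules out all nontrivial examples (Theorem~\ref{thm:per}).

Section~\ref{sec:prel} fixes the notation, and Section~\ref{sec:main} proves
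these results. In Section~\ref{sec:appl} we apply them to geodesics. Using
work of Hildebrand \cite{Hild}, we show that for Hessian metrics
\eqref{Erd} singles out the symmetric cones.

\section{PRELIMINARIES ON TIME SCALES}\label{sec:prel}

The delta derivative, the delta integral and the class $C^1_{rd}$ are as in
\cite{BP}. Throughout, $\T\subset\R$ is compact and has at least three
points, $a=\min\T$ and $b=\max\T$. The forward and backward jump operators
are $\sigma$ and $\rho$, the graininess is $\mu(t)=\sigma(t)-t$, and
$q^\sigma=q\circ\sigma=q+\mu q^\Delta$. A subscript $\T$ on an interval means
intersection with $\T$. The \emph{values of the graininess} are the elements of
\[
\mathcal M=\{\mu(t):t\in[a,b)_\T\}.
\]

A \emph{gap} is a component of $[a,b]\setminus\T$. If $t\in(a,b)_\T$ is an
endpoint of a gap, we call
\[
(h,k)=(t-\rho(t),\ \sigma(t)-t)\neq(0,0)
\]
a \emph{junction pair}. Junction pairs exist unless $\T$ is an interval.

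\begin{remark}\label{rem:chain}
Suppose that $\T$ has finitely many gaps. Then $[a,b]$ is a finite succession
of gaps and of intervals contained in $\T$, and the successive values of
$\mu$ form the junction pairs. So a function $\chi$ with $\chi(h)=\chi(k)$
for all junction pairs is constant on $\mathcal M$.
\end{remark}

A \emph{Lagrangian} is a $C^\infty$ function $L:\Omega\times\mathcal V\to\R$
with $L_{vv}$ positive definite, where $\Omega,\mathcal V\subset\R^n$ are open
and convex. Let $c<d$ in $\T$. A function $q\in C^1_{rd}([c,d]_\T,\R^n)$ is an
\emph{extremal} if, for $t\in[c,d)_\T$, the pair $(q^\sigma(t),q^\Delta(t))$
stays in a compact subset of $\Omega\times\mathcal V$ and the Euler--Lagrange
equation of \cite{Bohner} holds:
\[
L_v(q^\sigma(t),q^\Delta(t))
=\int_c^tL_u(q^\sigma(s),q^\Delta(s))\,\Delta s+\text{const}.
\]

\begin{definition}
$L$ is \emph{conservative} on $\T$ if, for all $c<d$ in $\T$, every extremal
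on $[c,d]_\T$ satisfies \eqref{Erd} on $[c,d)_\T$.
\end{definition}

This is the property that \cite[Theorem~6]{BMT}, applied to time
translations, attributes to all autonomous Lagrangians.

\begin{definition}
Let $0\in\mathcal V$. A point $u_0\in\Omega$ is an \emph{equilibrium} if
$L_u(u_0,0)=0$. Put $g(u)=L_{vv}(u,0)$ and $B(u)=(L_{v_iu_j}(u,0))_{i,j}$.
The equilibrium is \emph{regressive} if $g(u_0)+sB(u_0)$ is invertible for
all $s\in\mathcal M$.
\end{definition}

Regressivity says that the linearized Euler--Lagrange equation can be solved
uniquely across every gap. It always holds when the gaps are short enough.

The map $(u,v)\mapsto(u,L_v(u,v))$ is a diffeomorphism onto an open set
$\mathcal O\subset\R^{2n}$. The Hamiltonian $H(q,p)$ is defined on
$\mathcal O$ by $H(u,L_v(u,v))=E(u,v)$. At corresponding points $H_p=v$,
$H_q=-L_u$ and $H_{pp}=L_{vv}^{-1}$. We shall use the maps
\[
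\alpha_s(q,p)=(q-sH_p(q,p),\,p),\qquad \beta_s(q,p)=(q,\,p-sH_q(q,p))
\]
and, with summation over repeated indices, the functions
\[
G=H_{q_i}H_{p_i},\quad
N=H_{p_ip_j}H_{q_i}H_{q_j},\quad
M=H_{q_iq_j}H_{p_i}H_{p_j},\quad
X=H_{p_iq_j}H_{q_i}H_{p_j}.
\]
Note that $N>0$ wherever $H_q\ne0$. Differentiating $G$ gives
\begin{equation}\label{ident}
H_q\cdot G_p=X+N,\qquad H_p\cdot G_q=X+M.
\end{equation}

\section{MAIN RESULTS}\label{sec:main}

We begin by reducing \eqref{Erd} to a condition at the ends of the gaps.

\begin{lemma}\label{lem:junction}
Let $L$ be conservative and let $(h,k)$ be a junction pair. If $(u,v)$ and
$(u+kw,w)$ belong to $\Omega\times\mathcal V$ and
\begin{equation}\label{step}
L_v(u+kw,w)=L_v(u,v)+hL_u(u,v),
\end{equation}
then $E(u+kw,w)=E(u,v)$. Equivalently, for $z,z'\in\mathcal O$,
\begin{equation}\label{ham}
\beta_h(z)=\alpha_k(z')\quad\Longrightarrow\quad H(z)=H(z').
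\end{equation}
Conversely, if $\T$ has finitely many gaps and this holds for all junction
pairs, then $L$ is conservative.
\end{lemma}

\begin{proof}
The two formulations correspond under the Legendre map. Let $t$ be a point
with junction pair $(h,k)$, and let $p_0$ be the common value in
\eqref{step}. We construct an extremal with $q(t)=u$. If $h>0$, put
$q(\rho(t))=u-hv$. If $k>0$, put $q(\sigma(t))=u+kw$.

Suppose that $h=0$. Near $(s,x,p)=(0,u,p_0)$ the equation $L_v(x+sW,W)=p$ has
a smooth solution $W(s,x,p)$ with $W(0,u,p_0)=v$. Put
$f=(W,L_u(x+sW,W))$. Since $\mu(\tau)\to0$ as $\tau\uparrow t$, the
contraction principle solves
\[
(q,p)(\tau)=(u,p_0)-\int_\tau^t f(\mu(s),q(s),p(s))\,\Delta s
\]
on $[c,t]_\T$ for some $c<t$ in $\T$. The solution satisfies
$p=L_v(q^\sigma,q^\Delta)$ and $p^\Delta=L_u(q^\sigma,q^\Delta)$ on
$[c,t)_\T$, and $(q^\sigma,q^\Delta)(\tau)\to(u,v)$ as $\tau\uparrow t$. If
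$k=0$, the same construction to the right of $t$ gives a solution with
$q^\Delta(t)=w$.

By \eqref{step}, the two halves form an extremal. Its energy at $t$ is
$E(u+kw,w)$. Its energy at $\rho(t)$, or the left limit of its energy if
$h=0$, is $E(u,v)$. This proves the first assertion.

For the converse, take any extremal. Its energy is constant inside each
interval contained in $\T$, by the classical theorem. At an interior
endpoint $t$ of a gap, \eqref{step} holds with $u=q(t)$, $w=q^\Delta(t)$, and
$v=q^\Delta(\rho(t))$ or $v=q^\Delta(t-)$ according as $h>0$ or $h=0$. So the
energy does not change there either.
\end{proof}

\begin{lemma}\label{lem:gaps}
If $\T$ has infinitely many gaps, there are junction pairs $(h_j,k_j)$ such
that $s_j=\max(h_j,k_j)\to0$ and $|h_j-k_j|/s_j^2\to\infty$.
\end{lemma}

\begin{proof}
The second limit implies the first, because $|h_j-k_j|\le s_j$. Suppose then
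that, for some $C>0$, all junction pairs satisfy $|h-k|\le C\max(h,k)^2$.
Remove from $[a,b]$ the finitely many gaps longer than $1/(2C)$. One of the
remaining intervals, say $[c,d]$, contains infinitely many gaps.

If a gap of length $\ell$ has an endpoint in $(c,d)$, the other entry of the
junction pair at that point is at least $\ell-C\ell^2>0$. It is therefore
the length of an adjacent gap in $[c,d]$. Start from one gap in $[c,d]$ and
pass to adjacent gaps in both directions. We cannot reach both $c$ and $d$
in finitely many steps. Hence there are infinitely many distinct gaps with
lengths $\ell_{j+1}\ge\ell_j-C\ell_j^2$. Then $1/\ell_{j+1}\le1/\ell_j+2C$, so
$\sum\ell_j=\infty$, which is impossible.
\end{proof}

\begin{theorem}[infinitely many gaps]\label{thm:inf}
If $\T$ has infinitely many gaps, then $L$ is conservative on $\T$ if and
only if $L_u\equiv0$.
\end{theorem}

\begin{proof}
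If $L_u\equiv0$, then $q^\Delta$ is constant along extremals. Conversely, let
$L$ be conservative and fix $z\in\mathcal O$. For small $s$, the maps
$\alpha_s$ and $\beta_s$ have local inverses near $z$ that depend smoothly on
$s$. Put
\[
F_s=H\circ\alpha_s^{-1},\qquad K_s=H\circ\beta_s^{-1}.
\]
By \eqref{ham}, the pairs of Lemma~\ref{lem:gaps} satisfy
$F_{k_j}(z)=K_{h_j}(z)$ for large $j$. Taylor's formula gives
\[
H\circ\alpha_s=H-sG+\tfrac12s^2M+O(s^3),\qquad
H\circ\beta_s=H-sG+\tfrac12s^2N+O(s^3).
\]
So $F_s$ and $K_s$ both equal $H+sG+O(s^2)$, and $(k_j-h_j)G(z)=O(s_j^2)$.
Thus $G(z)=0$.

Since $z$ was arbitrary, $G\equiv0$, and \eqref{ident} gives $M=N$. Now $F_s$
and $K_s$ both equal $H-\frac12s^2N+O(s^3)$, so that
$(k_j^2-h_j^2)N(z)=O(s_j^3)$. As $|k_j^2-h_j^2|\ge s_j|k_j-h_j|$, we get
$N(z)=0$. Hence $H_q(z)=0$.
\end{proof}

With finitely many gaps there is no small step in which to expand. We expand
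in the velocity instead, and for this we need the following lemma.

\begin{lemma}\label{lem:rest}
Let $L$ be conservative, $0\in\mathcal V$ and $u\in\Omega$. Suppose that, for
some junction pair $(h,k)$, the equation
\begin{equation}\label{rest}
L_v(u,v)+hL_u(u,v)=L_v(u,0)
\end{equation}
has a solution $v\in\mathcal V$. Then $u$ is an equilibrium.
\end{lemma}

\begin{proof}
Let $h>0$. Lemma~\ref{lem:junction} with $w=0$ gives $E(u,v)=E(u,0)$. By
strict convexity, $E(u,v)>E(u,0)$ for $v\neq0$. So $v=0$, and \eqref{rest}
gives $L_u(u,0)=0$.

Let $h=0$, so that $k>0$. The point $z=(u,L_v(u,0))$ is fixed by $\alpha_k$,
and $H\circ\alpha_k=H$ near $z$ by \eqref{ham}. Differentiating with respect
to $p$ at $z$ gives $kH_{pp}H_q=0$.
\end{proof}

\begin{theorem}[three values of the graininess]\label{thm:three}
Let $L$ be conservative on $\T$, with a regressive equilibrium $u_0$. Suppose
that the graininess takes at least three values, or that it takes two values
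and $L$ is even in $v$. Then, for every $u$ near $u_0$, the function
$L_u(u,\cdot)$ vanishes to infinite order at $v=0$. If $L$ is real analytic,
then $L_u\equiv0$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:inf} we may assume that there are finitely many gaps.

\emph{Step 1: terms of order zero in $v$.} The derivative in $v$ of the left
side of \eqref{rest} at $(u_0,0)$ is the invertible matrix
$g(u_0)+hB(u_0)^T$. Hence \eqref{rest} is solvable for all $u$ in a ball $U$
about $u_0$. By Lemma~\ref{lem:rest}, $L(\cdot,0)$ is constant on $U$, and we
may take the constant to be zero. Shrink $U$ so that $g+sB$ is invertible on
$U$ for all $s\in\mathcal M$.

\emph{Step 2: terms of order one.} We claim that $B=0$ on $U$. This is clear
if $L$ is even. Otherwise fix $u\in U$ and choose linear coordinates in which
$g(u)=I$. For a junction pair $(h,k)$ and small $v$, equation \eqref{step}
has a solution
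\[
w=(I+kB)^{-1}(I+hB^T)v+O(|v|^2),\qquad B=B(u).
\]
Since $E(x,v)=\frac12g(x)v\cdot v+O(|v|^3)$ for $x$ near $u$,
Lemma~\ref{lem:junction} shows that $(I+kB)^{-1}(I+hB^T)$ is orthogonal. That is,
\begin{equation}\label{matrix}
(I+kB)(I+kB)^T=(I+hB)^T(I+hB).
\end{equation}
Taking traces gives $\chi(h)=\chi(k)$, where
$\chi(s)=2s\tr B+s^2\tr(BB^T)$. By Remark~\ref{rem:chain}, this polynomial
takes the same value at three points. Hence $B=0$.

So $L_v(\cdot,0)$ is constant on $U$. Subtracting a linear function of $v$
from $L$ changes neither the extremals nor $E$, and we may assume that
$L_v(\cdot,0)=0$ on $U$. Then $H(q,0)=0$ and $H_p(q,0)=0$ for $q\in U$.

\emph{Step 3: an expansion in the momentum.} Suppose that $H_q(q,\cdot)$
vanishes to finite order at $p=0$ for some $q\in U$. Let $m\ge2$ be the least
such order over $U$, attained at $q=u_1$. Let $\m^r$ be the ideal of germs at
$(u_1,0)$ of smooth functions that are $O(|p|^r)$ uniformly for $q$ near
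$u_1$. Differentiation in $q$ preserves $\m^r$, and differentiation in $p$
maps it into $\m^{r-1}$. We have
\[
H_p\in\m^1,\qquad H_q\in\m^m,\qquad G\in\m^{m+1},\qquad N,X\in\m^{2m}.
\]

For every $s$, the maps $\alpha_s$ and $\beta_s$ fix the points $(q,0)$ and
have unipotent differentials there. So they are germs of diffeomorphisms. By
the mean value theorem and $m\ge2$, composition with either map acts as the
identity on $\m^r/\m^{r+1}$. The same is then true of their inverses. As
before, put $F_s=H\circ\alpha_s^{-1}$ and $K_s=H\circ\beta_s^{-1}$.

We claim that if $G\in\m^r$ with $m+1\le r\le2m$, then
\begin{equation}\label{key}
F_s\equiv K_s\equiv H+sG-\tfrac12s^2N\pmod{\m^{r+1}}.
\end{equation}
All congruences below are modulo $\m^{r+1}$, which contains $\m^{2m+1}$. By
Taylor's formula,
\[
H-H\circ\beta_s=sG-\tfrac12s^2N+O(|H_q|^3)\equiv sG-\tfrac12s^2N.
\]
For $\alpha_s$ we write
\[
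\frac{d}{ds}(H-H\circ\alpha_s)=(H_q\circ\alpha_s)\cdot H_p
=G\circ\alpha_s+(H_q\circ\alpha_s)\cdot(H_p-H_p\circ\alpha_s).
\]
The first and second derivatives of $H_p$ in $q$ lie in $\m^{m-1}$. Therefore
\[
H_{p_i}-H_{p_i}\circ\alpha_s-sH_{p_iq_j}H_{p_j}\in\m^{m+1}.
\]
Also $H_q\circ\alpha_s-H_q\in\m^{m+1}$ and $G\circ\alpha_s\equiv G$. So the
derivative above is congruent to $G+sX$, uniformly for bounded $s$. By
\eqref{ident}, $X+N=H_q\cdot G_p\in\m^{m+r-1}$, whence $X\equiv-N$.
Integration in $s$ gives
\[
H-H\circ\alpha_s\equiv sG-\tfrac12s^2N.
\]
The right side lies in $\m^r$. Composing the two congruences with
$\beta_s^{-1}$ and $\alpha_s^{-1}$, respectively, proves \eqref{key}.

\emph{Step 4: conclusion.} By \eqref{ham}, $F_k=K_h$ for all junction pairs,
and some pair has $h\neq k$. If $G\in\m^r$ with $m+1\le r<2m$, then
$N\in\m^{r+1}$, and \eqref{key} gives $(k-h)G\in\m^{r+1}$. By induction,
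$G\in\m^{2m}$.

Let $G_{2m}$ and $N_{2m}$ be the homogeneous terms of degree $2m$ in the
Taylor series of $G(u_1,\cdot)$ and $N(u_1,\cdot)$. By \eqref{key} with $r=2m$
and Remark~\ref{rem:chain}, for every $p$ the polynomial
\[
s\longmapsto sG_{2m}(p)-\tfrac12s^2N_{2m}(p)
\]
is constant on $\mathcal M$. If $\mathcal M$ has at least three elements,
then $N_{2m}=0$. If $L$ is even, then $G$ is odd in $p$ and $G_{2m}=0$. In that
case two nonnegative values of $s$ suffice to give $N_{2m}=0$.

However, $N_{2m}=g(u_1)^{-1}Y\cdot Y$, where $Y\not\equiv0$ is the term of
degree $m$ of $H_q(u_1,\cdot)$. This is a contradiction. Thus $H_q(q,\cdot)$
vanishes to infinite order at $p=0$ for all $q\in U$. The theorem follows
from $L_u(u,v)=-H_q(u,L_v(u,v))$.
\end{proof}

The next theorem shows that two values of the graininess can occur.

\begin{theorem}[mechanical Lagrangians]\label{thm:mech}
Suppose that $\T$ is not an interval. On $\Omega\times\R^n$ let
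\[
L(u,v)=\tfrac12|v|^2+A(u)\cdot v-V(u),
\]
and assume that $L$ is regressive, in the sense that $I+sDA(u)$ is invertible
for all $u\in\Omega$ and $s\in\mathcal M$. Then $L$ is conservative if and
only if $V$ is constant, $DA$ is a constant matrix $B$, and
\begin{enumerate}
\item $BB^T=B^TB$, if $\mathcal M$ has one element;
\item $I+(h+k)B$ is orthogonal, if $\mathcal M=\{h,k\}$ with $h\ne k$;
\item $B=0$, if $\mathcal M$ has at least three elements.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:inf} we may assume that there are finitely many gaps. Let
$L$ be conservative. Equation \eqref{rest} is affine in $v$ with an invertible
matrix, so $V$ is constant by Lemma~\ref{lem:rest}. The condition of
Lemma~\ref{lem:junction} now reads
\begin{equation}\label{mag}
w+A(u+kw)-A(u)=(I+hDA(u)^T)v\quad\Longrightarrow\quad|w|=|v|.
\end{equation}

We show that $A$ is affine. Fix a junction pair. If $k=0$, then \eqref{mag}
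says that $u\mapsto u+hA(u)$ has an orthogonal differential everywhere. It is
thus a local Euclidean isometry, and so it is affine. If $k>0$, put
$\Psi(x)=x+kA(x)$ and $C(u)=(I+hDA(u)^T)^{-1}$. Taking $w=(x-u)/k$ in
\eqref{mag} gives
\[
|x-u|=|C(u)(\Psi(x)-\Psi(u))|,\qquad x,u\in\Omega.
\]
For a local inverse of $\Psi$, the curve $x(s)=\Psi^{-1}(y+s\xi)$ therefore
satisfies $|x(s)-x(s')|=|s-s'|\,|C(x(s'))\xi|$. By symmetry in $s$ and $s'$,
the last factor is constant. The equality case of the triangle inequality
shows that $x(s)$ is affine in $s$. Hence $\Psi^{-1}$, $\Psi$ and $A$ are affine.

When $V$ is constant and $DA=B$, condition \eqref{mag} is equivalent to
\eqref{matrix}. So $L$ is then conservative if and only if \eqref{matrix}
holds for all junction pairs. Put $R=I+(h+k)B$. We have
\[
I+kB=\frac{hI+kR}{h+k},\qquad I+hB=\frac{kI+hR}{h+k},
\]
and \eqref{matrix} becomes
\[
k^2(RR^T-I)=h^2(R^TR-I).
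\]
For $h=k$ this says that $B$ is normal. The symmetric matrices $RR^T-I$ and
$R^TR-I$ have the same spectrum, hence the same norm. So for $h\ne k$ the
equation says that $R$ is orthogonal, which also makes $B$ normal. This
settles the first two cases. In the third, the trace argument following
\eqref{matrix} gives $B=0$, and $B=0$ is clearly sufficient.
\end{proof}

\begin{corollary}[the two-value criterion]\label{cor:main}
Let $n\geq1$. There is a real analytic Lagrangian that depends on $u$, has a
regressive equilibrium and is conservative on $\T$ if and only if the
graininess of $\T$ takes at most two values.
\end{corollary}

\begin{proof}
Necessity is Theorem~\ref{thm:three}. For sufficiency take
$L=\frac12|v|^2+Bu\cdot v$, with $B=I$ if $\mu$ takes one value, and with
$B=-\frac{2}{h+k}I$ if it takes two values $h\ne k$. Every point is a
regressive equilibrium. Conservation follows from Theorem~\ref{thm:mech}, or
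from the classical theorem if $\T$ is an interval.
\end{proof}

\begin{ex}
Let $\mathcal M=\{h,k\}$ with $h\neq k$. A pure magnetic term, for which
$B=-B^T\ne0$, does not conserve energy. But $I+(h+k)B$ is a rotation for
\[
L=\tfrac12|v|^2+\frac{\sin\theta}{h+k}(u_1v_2-u_2v_1)
-\frac{1-\cos\theta}{h+k}\,u\cdot v,\qquad n=2.
\]
Conservation is thus restored by a multiple of $u\cdot v$, a term that has no
effect on extremals in continuous time. If $\eta(a)=0$, then
\[
\Bigl|\int_a^bB\eta^\sigma\cdot\eta^\Delta\,\Delta t\Bigr|
\le\|B\|(b-a)\int_a^b|\eta^\Delta|^2\Delta t.
\]
So for small $\theta$ problem \eqref{problem} is strictly convex, and every
extremal is the unique minimizer for its boundary values.
\end{ex}

\begin{ex}[the equilibrium is needed]\label{ex:entropy}
Let $L=u+v\log v$ for $v>0$, so that $E=v-u$. Consider points $t_0<t_1<\cdots$
whose steps $\mu_j=t_{j+1}-t_j$ satisfy
\[
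\mu_{j+1}=1-e^{-\mu_j}.
\]
With $v_j=q^\Delta(t_j)$, the Euler--Lagrange equation is
$v_{j+1}=e^{\mu_j}v_j$. From $t_j$ to $t_{j+1}$ the energy changes by
\[
v_{j+1}-v_j-\mu_{j+1}v_{j+1}=v_{j+1}(1-e^{-\mu_j}-\mu_{j+1})=0.
\]
Hence $L$ is conservative on each $\{t_0,\dots,t_J\}$, although all the steps
are different. Moreover $\mu_j\sim2/j$. The whole sequence is therefore an
unbounded time scale with graininess tending to zero, to which
Theorem~\ref{thm:inf} does not extend.
\end{ex}

\begin{ex}[convexity is needed]
For $L=v_1v_3+v_2v_4+u_1v_2-u_2v_1$, the matrix $L_{vv}$ is invertible but
indefinite. Along an extremal, $q_1^\Delta=c_1$ and $q_2^\Delta=c_2$ are
constant. The momenta $p_1=q_3^\Delta-q_2^\sigma$ and
$p_2=q_4^\Delta+q_1^\sigma$ satisfy $p_1^\Delta=c_2$ and $p_2^\Delta=-c_1$. In
\[
E=(c_1p_1+c_2p_2)+(c_1q_2-c_2q_1)^\sigma
\]
both brackets are constant. So \eqref{Erd} holds on every time scale.
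\end{ex}

On a torus there are no exceptional time scales other than intervals, and
analyticity is not required.

\begin{theorem}[periodic Lagrangians]\label{thm:per}
Suppose that $\T$ is not an interval. Let $L$ be a Lagrangian on
$\R^n\times\R^n$ that is $\Z^n$-periodic in $u$, with $L(u,v)/|v|\to\infty$ as
$|v|\to\infty$. If $L$ is conservative on $\T$, then $L_u\equiv0$.
\end{theorem}

\begin{proof}
Here $\mathcal O=\R^{2n}$ and $H$ is periodic in $q$. Fix a junction pair $(h,k)$.

Let $k=0$. Then $H\circ\beta_h=H$ by \eqref{ham}. Strict convexity in $p$ gives
$H\circ\beta_h\ge H-hG$, with equality only where $H_q=0$. Thus $G\geq0$, with
equality only where $H_q=0$. In the variables $(u,v)$ we have $G=-L_u\cdot v$,
whose mean in $u$ is zero for each $v$. Hence $H_q\equiv0$.

Let $k>0$. Put $\overline H(p)=\max_qH(q,p)$, and let $Z_p$ be the closed
periodic set on which the maximum is attained. The convex function
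$\overline H$ is differentiable almost everywhere. Let $p$ be a point of
differentiability and put $\omega(p)=\nabla\overline H(p)$. Then
$H_p(q,p)=\omega(p)$ for all $q\in Z_p$.

Take $q\in Z_p$. Since $H_q(q,p)=0$, the point $(q,p)$ is fixed by $\beta_h$.
Since $H_p(\cdot,p)$ is bounded, Brouwer's theorem gives a point $q'$ with
$q'=q+kH_p(q',p)$. This means that $\alpha_k(q',p)=\beta_h(q,p)$. By
\eqref{ham}, $q'\in Z_p$, and therefore $q'=q+k\omega(p)$. We have shown that
\[
Z_p+k\omega(p)\subset Z_p.
\]
If $1,k\omega_1(p),\dots,k\omega_n(p)$ are rationally independent, Kronecker's
theorem gives $Z_p=\R^n$, that is, $H_q(\cdot,p)\equiv0$.

The vectors $\omega$ for which independence fails form a null set. On any
ball, $\overline H-\frac c2|p|^2$ is convex for some $c>0$, so that
$|\omega(p)-\omega(p')|\ge c|p-p'|$ there. The preimage of a null set under
$\omega$ is therefore null. Thus $H_q(\cdot,p)\equiv0$ for almost every $p$,
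and by continuity for every $p$.
\end{proof}

\section{AN APPLICATION: GEODESICS OF CONSTANT SPEED}\label{sec:appl}

Let $g$ be a smooth Riemannian metric on $\Omega$ and let
$L=\frac12g(u)v\cdot v$. Then $E=L$, and \eqref{Erd} says that the extremals
have constant speed. On a uniform grid, the minimizers are discrete
geodesics of the kind studied by Rumpf and Wirth \cite{RW}.

\begin{definition}
The metric $g$ is \emph{locally conservative} on $\T$ if each point $(u,0)$
has a neighborhood $\Omega'\times\mathcal V'$ on which $L$ is conservative.
\end{definition}

Every point is a regressive equilibrium, and $L_u$ is quadratic in $v$. So
Theorem~\ref{thm:three} has the following consequence.

\begin{corollary}
If the graininess takes more than one value, only the constant metrics are
locally conservative.
\end{corollary}

For constant graininess we can determine all the Hessian examples. Our
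reference for Euclidean Jordan algebras and their symmetric cones is
\cite{FK}. The basic example is the cone of positive definite matrices.

\begin{theorem}[symmetric cones]\label{thm:cones}
Let $\mathcal M=\{h\}$ with $h>0$. A metric $g=D^2\Phi$ is locally
conservative on $\T$ if and only if, near each point and in suitable affine
coordinates,
\begin{equation}\label{barrier}
\Phi(x_0,x_1,\dots,x_l)=\tfrac12|x_0|^2-\sum_{i=1}^lc_i\log\det x_i
+\text{\rm an affine function}.
\end{equation}
Here $x_0$ lies in a Euclidean space, $l\ge0$, $c_i>0$, and $x_i$ lies in the
symmetric cone of a simple Euclidean Jordan algebra for $1\le i\le l$.
\end{theorem}

\begin{proof}
By homogeneity in $v$ we may take $h=k=1$ in \eqref{step}.

\emph{Necessity.} Fix $u$ and write $\langle\cdot,\cdot\rangle=D^2\Phi(u)$.
Define a commutative product $\bullet$ and a cubic map $Q$ by
\[
\langle x\bullet y,z\rangle=-\tfrac12D^3\Phi(u)(x,y,z),\qquad
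\langle Q(w),z\rangle=D^4\Phi(u)(w,w,w,z).
\]
Equation \eqref{step} reads $v-v^2=w-2w^2+\frac12Q(w)+O(|w|^4)$. Its small
solution is
\[
v=w-w^2-2w^3+\tfrac12Q(w)+O(|w|^4).
\]
Using $\langle w,w^3\rangle=\langle w^2,w^2\rangle$, we find that, up to $O(|w|^5)$,
\begin{align*}
2E(u,v)&=\langle w,w\rangle-2\langle w,w^2\rangle
-3\langle w^2,w^2\rangle+\langle Q(w),w\rangle,\\
2E(u+w,w)&=\langle w,w\rangle-2\langle w,w^2\rangle+\tfrac12\langle Q(w),w\rangle.
\end{align*}
Lemma~\ref{lem:junction} therefore gives, for all $u$ and $w$,
\[
D^4\Phi(u)(w,w,w,w)=6\langle w^2,w^2\rangle.
\]
The polarization of this identity is equation (3) of \cite{Hild}, which says
that $D^3\Phi$ is parallel for $g$. Hildebrand
\cite[Lemmas~3.3 and~3.6]{Hild} proves that for any solution of this equation
$\bullet$ is a Jordan product and, for small $x$ and up to an affine function,
\[
\Phi(u+x)=\sum_{j\ge2}\frac{(-1)^j}{j}\langle x,x^{j-1}\rangle.
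\]

Since $\langle x\bullet y,z\rangle$ is symmetric, the orthogonal complement of
an ideal is an ideal. So the algebra is the orthogonal sum of an ideal with
zero product and of simple ideals. A finite-dimensional simple Jordan algebra
has a unit \cite[Ch.~IV]{Schafer}. The simple ideals are thus Euclidean Jordan
algebras, with units $e_i$, and on each of them
$\langle x,y\rangle=c_i\tr(x\bullet y)$ for some $c_i>0$
\cite[Proposition~III.4.1]{FK}. By the spectral theorem, the series equals
\[
\tfrac12|x_0|^2+\sum_ic_i\bigl(\tr x_i-\log\det(e_i+x_i)\bigr).
\]
After a translation this is \eqref{barrier}.

\emph{Sufficiency.} Equation \eqref{step} and the energy split along the
summands of \eqref{barrier}, and the quadratic summand is trivial. So let
$\Phi=-\log\det$ on a symmetric cone. The linear automorphisms of the cone act
transitively and change $\Phi$ by constants. We may therefore take $u$ to be
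the unit $e$, with $\langle x,y\rangle=\tr(x\bullet y)$.

The Hessian of $\Phi$ at $x$ is $P(x)^{-1}$, where $P$ is the quadratic
representation \cite[Chs.~II--III]{FK}. Hence \eqref{step} becomes
\[
v-v^2=w\bullet(e+w)^{-2}.
\]
In the associative subalgebra generated by $e$ and $w$, this is solved by
$v=w\bullet(e+w)^{-1}$. For small $w$ it is the only small solution, by the
inverse function theorem, and this holds locally uniformly in $u$. Finally,
\[
2E(e,v)=\tr v^2=\tr\bigl(w^2\bullet(e+w)^{-2}\bigr)=2E(e+w,w).
\]
Lemma~\ref{lem:junction} completes the proof.
\end{proof}

\begin{remark}
The restriction to small velocities is needed. For $\Phi=-\log u$ and
$u=h=1$, equation \eqref{step} has the second root $v=1/(1+w)$, for which the
energy changes unless $w=1$.
\end{remark}

\begin{ex}\label{ex:heis}
Metrics that are not of the form $D^2\Phi$ can also be conservative. Let
$\mathcal M=\{h\}$ and consider the Heisenberg metric
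\[
L=\tfrac12(v_1^2+v_2^2+\zeta^2),\qquad \zeta=v_3+u_1v_2-u_2v_1.
\]
The third component of \eqref{step} says that $\zeta$ is preserved. The first
two say that $(1+ih\zeta)(w_1+iw_2)=(1-ih\zeta)(v_1+iv_2)$. So $v_1^2+v_2^2$ is
preserved as well, and $L$ is conservative.
\end{ex}

\section{CONCLUSION AND FUTURE WORK}

For analytic convex Lagrangians with a regressive equilibrium, the second
Erdmann condition has nontrivial instances exactly on the time scales whose
graininess takes at most two values. For Lagrangians even in the velocity,
the graininess must be constant. On a torus, under superlinear growth, the
time scale must be an interval.

Three questions remain open. First, for a smooth non-analytic Lagrangian and
finitely many gaps, Theorem~\ref{thm:three} gives only that $L_u$ is flat at
$v=0$, and we do not know whether $L_u$ must vanish near the equilibrium.
Second, Example~\ref{ex:entropy} shows that other time scales appear when
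there is no equilibrium, and it would be interesting to list them. Third,
Theorem~\ref{thm:cones} and Example~\ref{ex:heis} suggest looking for an
algebraic description of all the locally conservative metrics on a uniform
grid.

\end{document}
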